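\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cover}{\mathsf{Cover}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{Optimization from Structured Samples\\ for Cascades on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{optimization from structured samples} (OPSS), an algorithm sees random sets together with the elements they cover, and must then choose a set of its own. We study the problem when the covered elements go on to start an independent cascade in an unknown undirected network, and only the final active set is recorded. This includes both maximum coverage and influence maximization without timestamps. We give a polynomial-time constant approximation that assumes nothing about the network or its edge probabilities. It works for a class of sample distributions containing the negatively correlated ones for which Chen, Sun, Zhang and Zhang solved the case of a network without edges, and it matches their ratio up to $\epsilon$. For uniform samples and any budget $k$ between a constant and half the ground set, the ratio is $1-1/e-\epsilon$. Along the way, we show that the likelihood of a final active set is log-concave. This yields a polynomial-time algorithm for learning undirected cascades without timestamps, on every graph and under every seed distribution. Finally, we prove that the ratio $1/2$ is optimal when running time is ignored, and that with directed random edges negative correlation allows no constant ratio, even for probabilistic coverage functions.
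\end{abstract}

\section{Introduction}

Influence maximization \cite{KKT03} asks for $k$ seeds that start as large a cascade as possible in a social network. Its input is the network, with a transmission probability on each edge. An advertiser or a health agency rarely has this input. What it has is a record of earlier campaigns: who was targeted, and who had been reached in the end. Can good seeds be chosen from such a record?

If the record contains only the \emph{number} of people reached, the answer is no. Balkanski, Rubinstein and Singer \cite{BRS17} ruled out a constant approximation from polynomially many such samples, even for coverage functions, where nothing spreads. Chen, Sun, Zhang and Zhang \cite{CSZZ20} showed that the answer changes when a sample names the covered elements. They called this model \emph{optimization from structured samples} (OPSS) and obtained a constant approximation for maximum coverage under negatively correlated distributions. They asked which other objectives can be treated, and singled out coverage with random edges.

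Their subsequent work \cite{ZCSZ21} reached influence maximization, with two additional requirements. The seeds must be independent, and each sample must say which nodes became active in the first step. The second requirement reduces learning to a separate one-step problem for each node. Without timestamps there is no such reduction: an active node may have been reached along any of exponentially many paths, and the likelihood of one sample is a network reliability, which is \#P-hard to evaluate.

In this paper we remove both requirements for undirected networks. A sample consists only of the chosen set and the set finally reached, exactly as in OPSS.

\subsection{Model}

We use a class of functions that contains both coverage and influence functions.

\begin{definition}[Cascade functions]
An \emph{instance} $G=(N,p)$ on finite sets $L$ and $R$ consists of a set $N(u)\subseteq R$ for each $u\in L$ and a probability $p_e\in[0,1]$ for each unordered pair $e\in\binom R2$. Let $X$ be the random graph on $R$ that contains each pair $e$ independently with probability $p_e$. Its connected components are called \emph{clusters}. For $S\subseteq L$, the \emph{active set} $A(S)$ is the union of the clusters that meet $N(S)=\bigcup_{u\in S}N(u)$. The \emph{cascade function} of $G$ is $f_G(S)=\E|A(S)|$.
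\end{definition}

If $p=0$, then $f_G$ is an arbitrary coverage function. If $L=R$ and $N(u)=\{u\}$, we speak of an \emph{influence instance}. Then $f_G$ is the influence spread of the independent cascade model with $p_{uv}=p_{vu}$, because a cascade tries each pair at most once. Throughout, $n=\max\{|L|,|R|,2\}$ and $\OPT=\max_{|T|\le k}f_G(T)$, where $k\ge1$. We ignore the trivial case $N(L)=\emptyset$, so $\OPT\ge1$.

\begin{definition}[OPSS for cascade functions]
A \emph{structured sample} is a pair $(S,A(S))$, where $S$ is drawn from a distribution $\D$ on $2^L$ and $X$ is drawn independently of $S$. Its law is denoted by $P_G$. Cascade functions are \emph{$\alpha$-optimizable under OPSS over $\D$} if there is an algorithm with the following property. For every $G$ and $\delta>0$, given $\mathrm{poly}(n,1/\delta)$ independent samples from $P_G$, it returns a set $T$ with $|T|\le k$ such that
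\[
\Pr_{\text{samples}}\big[\E f_G(T)\ge\alpha\cdot\OPT\big]\ge1-\delta .
\]
Here the expectation is over the coins of the algorithm.
\end{definition}

The algorithm is not given $N$, $p$ or $\D$, and it never sees an edge of $X$.

\subsection{Our Results}

For $I\subseteq L$, let $\pi(I)=\Pr_{S\sim\D}[S\cap I=\emptyset]$. Our optimization result needs two conditions on the distribution and none on the instance.

\begin{assumption}\label{as:main}
The distribution $\D$ has the following properties.
\begin{enumerate}
\item[1.1] \textbf{Feasibility.} Every set in its support has size at most $k$.
\item[1.2] \textbf{Separation.} For a known $\gamma\ge1/\mathrm{poly}(n)$, it is \emph{$\gamma$-separating}:
\[
\Pr[u\in S,\ S\cap I=\emptyset]\ \ge\ \gamma\,\pi(I)\qquad\text{for all }I\subseteq L\text{ and }u\in L\setminus I .
\]
\end{enumerate}
\end{assumption}

Chen et al.\ assume feasibility, inverse polynomial marginals and negative correlation. These imply Assumption~\ref{as:main} (Lemma~\ref{lem:negcor}). Separation is also preserved by mixtures, so it permits strong positive correlations.

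\begin{theorem}\label{thm:main}
Let $\D$ satisfy Assumption~\ref{as:main}, let $\epsilon\in(0,1)$, and let $\Cover$ be an $\alpha$-approximation algorithm for maximum coverage. Then cascade functions are $(\alpha/2-\epsilon)$-optimizable under OPSS over $\D$. The algorithm calls $\Cover$ once. Its sample size and the rest of its expected running time are polynomial in $n$, $1/\gamma$, $1/\epsilon$ and $1/\delta$.
\end{theorem}

The greedy algorithm \cite{NWF78} gives $\frac12(1-1/e)-\epsilon$ in polynomial time, and exhaustive search gives $\frac12-\epsilon$. Up to $\epsilon$, these are the ratios of \cite{CSZZ20} for $p=0$. The factor $2$ disappears for the uniform distribution $\D_k$ on the $k$-subsets of $L$.

\begin{theorem}\label{thm:uniform}
For every constant $\epsilon\in(0,1)$ there is a constant $k_0$ such that, for $k_0\le k\le|L|/2$, cascade functions are $(\alpha-\epsilon)$-optimizable under OPSS over $\D_k$, in expected polynomial time and with one call to $\Cover$.
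\end{theorem}

Both theorems rest on a learning result. Predicting samples is not enough for optimization, since the best set may look nothing like a sample. We therefore introduce a second measure of accuracy. The \emph{source set} of $v\in R$ is the random set $\Gamma_v=\{u\in L:v\in A(\{u\})\}$, and $\mu^G_v$ denotes its law. Define the pseudometric
\[
d_\D(G,G')=\max_{v\in R}\ \sum_{I\subseteq L}\pi(I)\,\big|\mu^G_v(I)-\mu^{G'}_v(I)\big| .
\]
We have $\E_{S\sim\D}f_G(S\cup T)=|R|-\sum_v\sum_{I:\,I\cap T=\emptyset}\pi(I)\mu_v^G(I)$. Hence, for \emph{every} $T\subseteq L$,
\begin{equation}\label{eq:everywhere}
\big|\E_{S\sim\D}f_G(S\cup T)-\E_{S\sim\D}f_{G'}(S\cup T)\big|\le n\,d_\D(G,G').
\end{equation}

\begin{theorem}\label{thm:learn}
There is an algorithm that takes structured samples from any instance $G$ and returns an instance $\hat G$, with the following guarantees, each holding with probability at least $1-\delta$.
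\begin{enumerate}
\item[(a)] For every distribution $\D$, it achieves $\|P_G-P_{\hat G}\|_1\le\epsilon$ with $\mathrm{poly}(n,1/\epsilon,1/\delta)$ samples and expected time.
\item[(b)] For every $\gamma$-separating $\D$, it achieves $d_\D(G,\hat G)\le\epsilon$ with $\mathrm{poly}(n,1/\gamma,1/\epsilon,1/\delta)$ samples and expected time.
\end{enumerate}
If $N$ is known, as in an influence instance, then $\hat G$ has the same sets $N(u)$.
\end{theorem}

The edge probabilities themselves cannot always be recovered. For example, a complete graph with all probabilities $1$ produces the same samples as any of its spanning trees. They can be recovered under a condition on the network that has been used for learning \emph{with} timestamps \cite{NPS15}.

\begin{corollary}\label{cor:network}
Consider an influence instance with $\prod_{u\ne v}(1-p_{uv})\ge\lambda$ for every $v$, and a $\gamma$-separating distribution with $\pi(\{u,v\})\ge\lambda$ for all $u,v$. With probability $1-\delta$, every $p_{uv}$ can be estimated within $\epsilon$ from structured samples, with sample size and expected time polynomial in $n,1/\lambda,1/\gamma,1/\epsilon,1/\delta$.
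\end{corollary}

Our last two theorems mark the limits of Theorem~\ref{thm:main}. A \emph{probabilistic coverage function} has independent random edges directed from $L$ to $R$, and no other edges.

\begin{theorem}\label{thm:half}
There are distributions satisfying Assumption~\ref{as:main} over which no constant ratio above $1/2$ is achievable, even for influence instances.
\end{theorem}

\begin{theorem}\label{thm:necessary}
In each of the following settings there is a distribution over which no ratio better than $O(1/k)$ is achievable, whatever the number of samples.
\begin{enumerate}
\item[(a)] The objective is a probabilistic coverage function, or the influence spread of a directed network. The distribution is feasible and negatively correlated, with inverse polynomial marginals. Timestamps may be observed.
\item[(b)] The instance is an undirected influence instance. The distribution is feasible with inverse polynomial marginals, but is not separating.
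\end{enumerate}
\end{theorem}

Under the assumptions of \cite{CSZZ20}, then, one layer of directed random edges already defeats OPSS, while an arbitrary undirected network does not.

The proof of Theorem~\ref{thm:learn} has two parts. First, in the coordinates $w_e=-\ln(1-p_e)$ the likelihood of a sample is log-concave, and its logarithmic gradient can be sampled. Maximum likelihood is therefore tractable. Second, convexity implies that the entire segment from the true parameters to the learned ones fits the data. We differentiate along this segment. A sum-of-squares identity shows that the change in weight between the active set and each inactive cluster nearly cancels, and we deduce that the laws of the source sets barely move. The resulting polynomials have large degree, which we have not tried to reduce.

\subsection{Related Work}

We take three ideas from Chen et al.\ \cite{CSZZ20}: estimating $N(u)$ by an intersection of observed sets, mixing an optimized solution with a sample, and treating elements with large source sets separately under $\D_k$. Theorems~\ref{thm:half} and~\ref{thm:necessary}(b) adapt their lower bounds. Their result for $\D_k$ requires $k=\Omega(\log|R|)$, which Theorem~\ref{thm:uniform} does not. Zhang et al.\ \cite{ZCSZ21} allow directed networks, but use independent seeds and first-step activations; they leave the removal of independence as future work. Balkanski, Immorlica and Singer \cite{BIS17} optimize from samples on stochastic block models.

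With timestamps, the likelihood splits over the nodes and leads to convex programs \cite{ML10,NS12,NPS15}. Without timestamps, Amin, Heidari and Kearns \cite{AHK14} give efficient algorithms for recovering trees and study other graphs experimentally. Corollary~\ref{cor:network} allows arbitrary cycles, although its hypothesis excludes some trees of high degree. Narasimhan, Parkes and Singer \cite{NPS15} prove that polynomially many final sets suffice to learn influence on the sample distribution, but their efficient algorithms for independent cascades require timestamps. To our knowledge, Theorem~\ref{thm:learn}(a) is the first efficient algorithm for this task on general undirected networks.

Our log-concavity lemma is derived from the theorem of Anari, Oveis Gharan and Vinzant \cite{AOV21} on matroids; see also \cite{BH20}. The sum of squares in Lemma~\ref{lem:cancel} is, for graphic matroids, the Hessian behind the concavity of expected rank under Poisson rounding, due to Dughmi, Roughgarden and Yan \cite{DRY11}. Source sets are the reverse reachable sets of Borgs et al.\ \cite{BBCL14}.

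\section{Concepts and Tools}

The distribution $\D$ is \emph{negatively correlated} in the sense of \cite{CSZZ20} if $\pi(I\cup J)\le\pi(I)\pi(J)$ for all disjoint $I,J\subseteq L$. The following is a restatement of their Lemma 1.

\begin{lemma}\label{lem:negcor}
If $\D$ is negatively correlated and $\Pr[u\in S]\ge\gamma$ for all $u$, then $\D$ is $\gamma$-separating.
\end{lemma}
\begin{proof}
For $u\notin I$, we have $\Pr[u\in S,\ S\cap I=\emptyset]=\pi(I)-\pi(I\cup\{u\})\ge\pi(I)\big(1-\pi(\{u\})\big)$.
\end{proof}

We parametrize probabilities by \emph{weights}, $p_e=1-e^{-w_e}$. For a vector $x$ indexed by pairs and disjoint $B,C\subseteq R$, write $x(B,C)=\sum_{b\in B,c\in C}x_{bc}$. The graph $X$ with the pair $e$ added is $X+e$. We need the Margulis--Russo formula in these coordinates.

\begin{lemma}\label{lem:derivative}
Let $w^\tau=w^0+\tau\Delta$ be positive weights, and let $\E_\tau$ denote expectation under $w^\tau$. For every function $\Phi$ of $X$,
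\[
\frac{d}{d\tau}\E_\tau\Phi(X)=\E_\tau\sum_e\Delta_e\big(\Phi(X+e)-\Phi(X)\big).
\]
In particular, if $|\Phi|\le1$, the first and second derivatives are at most $2\|\Delta\|_1$ and $4\|\Delta\|_1^2$ in absolute value.
\end{lemma}
\begin{proof}
The expectation is affine in $p_e$, with slope $\E[\Phi(X+e)-\Phi(X)\mid e\notin X]$. Also $dp_e/dw_e=\Pr[e\notin X]$, and $\Phi(X+e)=\Phi(X)$ when $e\in X$. The chain rule gives the formula. Applying it twice bounds the second derivative.
\end{proof}

We use three known results. Running times count arithmetic operations on reals, including exponentials.

\begin{lemma}[\cite{AOV21}]\label{lem:aov}
For every matroid, the polynomial $\sum_{B}\prod_{i\in B}x_i$, where $B$ ranges over the bases, is log-concave on the positive orthant.
\end{lemma}

\begin{lemma}[\cite{GJ19}]\label{lem:gj}
Let $H$ be a connected graph whose edges are kept independently with probabilities $p_e\in(0,1)$. One can sample exactly from the resulting spanning subgraph, conditioned on its being connected, in expected time polynomial in the size of $H$ and $1/\min_ep_e$.
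\end{lemma}

Lemma~\ref{lem:gj} extends to multigraphs. Loops are sampled independently. A class of parallel edges is merged into one edge and, if that edge is kept, is resampled conditioned on being nonempty.

\begin{lemma}[Stochastic gradient descent; see {\cite[Chapter 14]{SSBD14}}]\label{lem:sgd}
Let $\Loss$ be convex on a compact convex set $\W$ of diameter at most $a$. Run $t$ steps of projected gradient descent with step size $a/(b\sqrt t)$, using unbiased gradient estimates of norm at most $b$. The average $\hat w$ of the $t$ points at which gradients were taken satisfies $\E\Loss(\hat w)\le\min_\W\Loss+ab/\sqrt t$.
\end{lemma}

\section{Constant Approximations for OPSS}

In this section we derive Theorems~\ref{thm:main} and~\ref{thm:uniform} from Theorem~\ref{thm:learn}, whose proof is deferred to Section~\ref{sec:learn}. The good events below depend on auxiliary coins as well as on the samples. This is harmless. If a good event fails with probability at most $\epsilon\delta$, then by Markov's inequality, with probability $1-\delta$ over the samples it fails with conditional probability at most $\epsilon$. That costs only another $\epsilon$ in the ratio.

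\subsection{A Constant Approximation under Assumption~\ref{as:main}}

Inequality \eqref{eq:everywhere} tells us the value of any set once a random sample is added to it. The algorithm optimizes this value and then returns one of the two parts. We write $\hat A_j(\cdot)$ for active sets in the $j$th of several independent simulations of the random graph of $\hat G$.

\begin{algorithm}[OPSS under Assumption~\ref{as:main}]\label{alg:main}
Let $\eta=\epsilon/3$.
\begin{enumerate}
\item Learn $\hat G$ with $d_\D(G,\hat G)\le\eta/n$.
\item Take the sets $S_1,\dots,S_r$ of $r$ fresh samples, and simulate $\hat G$ independently $r$ times.
\item Form a coverage instance on $[r]\times R$ in which $u\in L$ covers $(j,v)$ if $v\in\hat A_j(S_j\cup\{u\})$. Let $T_2$ be the output of $\Cover$ with budget $k$.
\item Let $T_1$ be uniform among $S_1,\dots,S_r$. Return $T_1$ or $T_2$, each with probability $1/2$.
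\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g(T)=\E_{S\sim\D}f_G(S\cup T)$ and $\tilde g(T)=\frac1r\sum_j|\hat A_j(S_j\cup T)|$. Apply Hoeffding's inequality with a union bound over the subsets of $L$, and then \eqref{eq:everywhere}. For some $r=O(n^2(n+\ln(1/\delta))/\eta^2)$, with probability $1-\delta$,
\[
|\tilde g(T)-g(T)|\le2\eta\quad\text{for all }T\subseteq L,
\qquad
\frac1r\sum_jf_G(S_j)\ge\E_Sf_G(S)-\eta .
\]
The coverage function of Step 3 equals $r\tilde g$ on nonempty sets and is never larger than $r\tilde g$. An optimal set $T^*$ is nonempty and has $g(T^*)\ge\OPT$. Therefore $g(T_2)\ge\alpha\,\OPT-4\eta$. Subadditivity gives $g(T_2)\le\E_Sf_G(S)+f_G(T_2)$. Both candidates are feasible, and the expected value of the output is at least
\[
\tfrac12\big(\E_Sf_G(S)-\eta+f_G(T_2)\big)\ge\tfrac12(\alpha\,\OPT-5\eta)\ge(\alpha/2-\epsilon)\OPT .\qedhere
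\]
\end{proof}

\subsection{An Algorithm without the Factor 2 under $\D_k$}

Under $\D_k$, the source sets that we cannot learn are so large that a few random seeds hit them. Let $\eta=\epsilon/5$ and $k'=\lfloor\eta k\rfloor$. Choose $k_0$ so that $k\ge k_0$ implies $k'\ge4\ln(1/\eta)$; then also $k'\ge\eta k/2$. Call $I\subseteq L$ \emph{small} if $|I|\le s:=(|L|/k')\ln(1/\eta)$, and \emph{large} otherwise. Note that $s\le|L|/4$. Put $\pi_0=\eta^{8/\eta}$.

\begin{algorithm}[OPSS under $\D_k$]\label{alg:uniform}
\leavevmode
\begin{enumerate}
\item Learn $\hat G$ with $d_{\D_k}(G,\hat G)\le\eta\pi_0/n$, and simulate it independently $r$ times.
\item Form a coverage instance on $[r]\times R$ in which $u$ covers $(j,v)$ if the source set of $v$ in simulation $j$ is small and contains $u$. Let $T_2$ be the output of $\Cover$ with budget $k-k'$.
\item Draw $T_1$ from $\D_{k'}$ and return $T_1\cup T_2$.
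\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Given $S\cap I=\emptyset$, the set $S$ is a uniform $k$-subset of $L\setminus I$. So $\D_k$ is $(1/n)$-separating, and Step 1 takes polynomial time. A large set is missed by $T_1$ with probability at most $(1-s/|L|)^{k'}\le\eta$. For a small set $I$, the bounds $k\le|L|/2$ and $s\le|L|/4$ give
\[
\pi(I)\ge(1-2s/|L|)^k\ge e^{-4sk/|L|}=\eta^{4k/k'}\ge\pi_0 .
\]
In the true instance, define
\[
h(T)=\sum_v\Pr[\Gamma_v\text{ is small and meets }T],\qquad b=\sum_v\Pr[\Gamma_v\text{ is large}].
\]
Then $\OPT\le h(T^*)+b$ for an optimal set $T^*$. By Step 1, the function defined in the same way from $\hat G$ is within $\eta$ of $h$. Let $\tilde h$ be $1/r$ times the coverage function of Step 2. With $r$ as in the previous proof, $|\tilde h-h|\le2\eta$ on all sets with probability $1-\delta$. By submodularity, $T^*$ has a subset of size at most $k-k'$ whose $\tilde h$-value is at least $(1-\eta)\tilde h(T^*)$. Thus $h(T_2)\ge\alpha(1-\eta)h(T^*)-4\eta$, and
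\[
\E f_G(T_1\cup T_2)\ge h(T_2)+(1-\eta)b\ge\alpha(1-\eta)\OPT-4\eta\ge(\alpha-\epsilon)\OPT .\qedhere
\]
\end{proof}

\section{Learning from Final Active Sets}\label{sec:learn}

We now prove Theorem~\ref{thm:learn}. Fix an accuracy parameter $0<\theta\le n^{-4}$, and put
\[
\W=[\theta,\ln(1/\theta)]^{\binom R2},\qquad K=n^2\big(1+\ln(1/\theta)\big).
\]
For $w,w'\in\W$ we have $\sum_e(1+w_e)\le K$ and $\|w-w'\|_1\le K$.

For a connected multigraph $H$, let $\Rel_H(w)$ be the probability that it stays connected when each edge $e$ is kept independently with probability $1-e^{-w_e}$. Suppose that $\emptyset\ne N(S)\subseteq A$. Let $H$ be the complete graph on $A$ with $N(S)$ contracted to one vertex. The active set equals $A$ exactly when no edge of $X$ leaves $A$ and $X$ connects $H$. So the likelihood is
\begin{equation}\label{eq:likelihood}
P_w(A\mid S)=e^{-w(A,R\setminus A)}\,\Rel_H(w).
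\end{equation}
Let $X'$ be the random subgraph of $H$ conditioned on being connected, drawn using Lemma~\ref{lem:gj}. Define
\begin{equation}\label{eq:gradient}
g_e=\begin{cases}
1-\one[e\in X']/(1-e^{-w_e})&\text{if both ends of $e$ lie in }A,\\
1&\text{if exactly one end lies in }A,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The logarithmic derivative in $w_e$ of the probability of a fixed subgraph $X'$ is $\one[e\in X']/(1-e^{-w_e})-1$. Hence $\E g=-\nabla\ln P_w(A\mid S)$. If $N(S)=\emptyset$, then $A=\emptyset$, the likelihood is $1$, and we set $g=0$.

\begin{algorithm}[Learning a surrogate instance]\label{alg:learn}
Let $t=\lceil4\theta^{-6}\rceil$ and $t_1=\lceil(n^2t/\theta)\ln(n^2/\theta)\rceil$.
\begin{enumerate}
\item From $t_1$ samples $(S_i,A_i)$, set $\tilde N(u)=\bigcap_{i:\,u\in S_i}A_i$, where an empty intersection is $R$. If $N$ is known, set $\tilde N=N$ instead.
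\item Starting anywhere in $\W$, run $t$ steps of projected gradient descent with step size $1/(2\sqrt t)$. Each step uses a fresh sample $(S,A)$ and the vector \eqref{eq:gradient}, computed with $\tilde N$ in place of $N$. If $\tilde N(S)\not\subseteq A$, use $g=0$.
\item Return the instance $\hat G$ with sets $\tilde N$ whose weight vector $\hat w$ is the average iterate.
\end{enumerate}
\end{algorithm}

The analysis uses two lemmas. The first makes Step 2 a convex problem. The second turns agreement on samples into agreement on source sets.

\begin{lemma}\label{lem:concave}
For every connected multigraph $H$, the function $\ln\Rel_H(w)$ is concave on the positive orthant.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Fix sets $N(u)$, a $\gamma$-separating distribution $\D$, and $w^0,w^1\in\W$. For $\tau\in[0,1]$, let $G_\tau$ be the instance with weights $w^\tau=(1-\tau)w^0+\tau w^1$, and let $P_\tau=P_{G_\tau}$. If $\xi>0$ and $\|P_\tau-P_{\tau'}\|_1\le\xi$ for all $\tau,\tau'\in[0,1]$, then
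\[
d_\D(G_0,G_1)\le28\,nK^2\xi^{1/12}/\gamma .
\]
\end{lemma}

We prove these in Sections~\ref{sec:concave} and~\ref{sec:transfer}, and first use them to finish the analysis. It is convenient to write the distance in its dual form,
\begin{equation}\label{eq:dual}
d_\D(G,G')=\max_{v}\ \max_{\phi:\,|\phi|\le\pi}\ \big|\E_G\phi(\Gamma_v)-\E_{G'}\phi(\Gamma_v)\big|,
\end{equation}
where $\phi$ ranges over real functions on $2^L$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{The sets $\tilde N(u)$.} We always have $N(u)\subseteq\tilde N(u)$. Consider a pair $(u,v)$ with $\Pr[u\in S,\ v\notin A(S)]\ge\theta/(n^2t)$. Step 1 leaves $v$ in $\tilde N(u)$ with probability at most $\theta/n^2$. So with probability $1-\theta$ no such pair remains, and then
\[
\zeta:=\Pr[\tilde N(S)\not\subseteq A(S)]\le\theta/t .
\]
Fix such a choice of $\tilde N$, and let $\tilde G=(\tilde N,p)$. Couple $G$ and $\tilde G$ by using the same $S$ and $X$. Their active sets agree whenever $\tilde N(S)\subseteq A(S)$. Hence $\|P_G-P_{\tilde G}\|_1\le2\theta$. At the cost of a further failure probability $\theta$, we may also analyze Step 2 as if its samples came from $\tilde G$.

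Suppose that $\D$ is $\gamma$-separating. The source sets in this coupling satisfy $\Gamma_v\subseteq\tilde\Gamma_v$. Fix $X$ for which some $u$ lies in $\tilde\Gamma_v\setminus\Gamma_v$. With probability at least $\gamma\pi(\Gamma_v)$, the set $S$ contains $u$ and avoids $\Gamma_v$. In that case the cluster of $v$ meets $\tilde N(S)$ but is inactive in $G$. Therefore $\zeta\ge\gamma\,\E[\pi(\Gamma_v)\one[\Gamma_v\ne\tilde\Gamma_v]]$. Since $\pi$ is decreasing, \eqref{eq:dual} gives
\begin{equation}\label{eq:stageone}
d_\D(G,\tilde G)\le2\theta/\gamma .
\end{equation}

\emph{The weights.} Let $P_w$ be the law of a sample with sets $\tilde N$ and weights $w$, and let $\Loss(w)=\KL(P_{\tilde G}\,\|\,P_w)$. By \eqref{eq:likelihood} and Lemma~\ref{lem:concave}, $\Loss$ is convex on $\W$. The vector $g$ is an unbiased estimate of its gradient.

Let $w^\circ\in\W$ be obtained by moving each $p_e$ to the nearest point of $[1-e^{-\theta},1-\theta]$, and let $G^\circ$ be the instance with sets $\tilde N$ and weights $w^\circ$. Each probability moves by at most $\theta$. The divergence of the old Bernoulli law from the new one is at most $\max\{\theta,-\ln(1-\theta)\}\le2\theta$. Summing over the pairs and using data processing, we get
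\begin{equation}\label{eq:clip}
\Loss(w^\circ)\le n^2\theta\le\sqrt\theta,\qquad d_\D(\tilde G,G^\circ)\le n^2\theta .
\end{equation}
The diameter of $\W$ is at most $n/\theta$, and $\|g\|_2\le2n/\theta$. Lemma~\ref{lem:sgd} gives
\[
\E\Loss(\hat w)\le n^2\theta+\frac{2n^2}{\theta^2\sqrt t}\le2n^2\theta .
\]
By Markov's inequality, $\Loss(\hat w)\le\sqrt\theta$ except with probability $2n^2\sqrt\theta$. The total failure probability is at most $3n^2\sqrt\theta$. Outside the failure events, Pinsker's inequality gives
\[
\|P_G-P_{\hat G}\|_1\le2\theta+\sqrt2\,\theta^{1/4}.
\]

\emph{The source sets.} By convexity, $\Loss\le\sqrt\theta$ on the whole segment from $w^\circ$ to $\hat w$. By Pinsker's inequality and the triangle inequality, Lemma~\ref{lem:transfer} applies to this segment with $\xi=3\theta^{1/4}$. Together with \eqref{eq:stageone} and \eqref{eq:clip}, it yields
\[
d_\D(G,\hat G)\le34\,nK^2\theta^{1/48}/\gamma .
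\]
Since $K$ depends only logarithmically on $1/\theta$, part (b) follows with $\theta=(\epsilon\delta\gamma/n)^{c_0}$ for a large absolute constant $c_0$. Part (a) did not use separation, and follows with $\theta=(\epsilon\delta/n)^{c_0}$. Every edge probability used in Step 2 is at least $\theta/2$, so each step takes expected polynomial time by Lemma~\ref{lem:gj}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concave}}\label{sec:concave}

Add a loop $e_0$ to $H$, and fix an integer $d$ at least the number of vertices. For $M\ge d$, replace every edge, including $e_0$, by $M$ parallel copies. The sets of exactly $d$ copies that connect all the vertices are the bases of a matroid. Indeed, their complements are the independent sets of a fixed size in the cographic matroid, and so are the bases of a truncation of it.

Give each copy of $e$ the value $x_e/M$, and multiply the basis polynomial by $d!$. By Lemma~\ref{lem:aov}, the result is log-concave in $x>0$. As $M\to\infty$, it converges to
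\[
q_d(x)=\sum x_{e_1}x_{e_2}\cdots x_{e_d},
\]
where the sum is over all sequences of $d$ edges, with repetitions allowed, that connect $H$. A pointwise limit of log-concave functions is log-concave, so $q_d$ is log-concave.

Now fix a segment of positive weight vectors $w$. Make the affine substitution $x_e=w_e/d$ for $e\ne e_0$ and $x_{e_0}=1-\sum_{e\neq e_0}w_e/d$. For large $d$, these values are positive along the segment. Then $q_d(x)$ is the probability that $d$ independent draws from the distribution $x$ connect $H$. As $d\to\infty$, the numbers of draws of the edges $e\ne e_0$ converge jointly to independent Poisson variables with means $w_e$. Each of these is nonzero with probability $1-e^{-w_e}$. Hence $q_d(x)\to\Rel_H(w)$, and $\Rel_H$ is log-concave on the segment. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}

Let $\Delta=w^1-w^0$ and $\beta=\xi^{1/12}$. We may assume $\beta\le1/2$, since $d_\D\le2$. We write $A=A(S)$ and $U=R\setminus A$, and $\E_\tau$ now averages over both $S$ and $X$. Define
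\[
Y(S,X)=\sum_{C}|\Delta(A,C)|,\qquad
Z_\tau(S,X)=\sum_{C}w^\tau(A,C)\sum_{B\ne C}|\Delta(B,C)|,
\]
where $B$ and $C$ range over the inactive clusters. We show in turn that $Y$ is small, that $Z_\tau$ is small, and that these two quantities control the motion of the source sets.

\begin{lemma}\label{lem:cancel}
For every $\tau\in[0,1]$, we have $\E_\tau Y\le2nK\beta^3$.
\end{lemma}
\begin{proof}
Let $\Psi(S,X)=\Delta(A,U)+\sum_{\{B,C\}}\Delta(B,C)$, where the sum is over unordered pairs of distinct inactive clusters. Adding an edge between $A$ and an inactive cluster $C$ changes $\Psi$ by $-\Delta(A,C)$. Adding an edge between inactive clusters $B\ne C$ changes it by $-\Delta(B,C)$. No other edge changes it. By Lemma~\ref{lem:derivative},
\begin{equation}\label{eq:squares}
\frac d{d\tau}\E_\tau\Psi=-\E_\tau\sum_C\Delta(A,C)^2-\E_\tau\sum_{\{B,C\}}\Delta(B,C)^2 .
\end{equation}

We compute this derivative a second time by conditioning on the sample. Whether the active set equals a given set $A$ depends only on pairs with an end in $A$. So, given $(S,A)$, the edges inside $U$ keep their original law. For a fixed set $U$, let $\psi_\tau(U)$ be the expectation of $\sum_{\{B,C\}}\Delta(B,C)$ over the clusters of the random graph on $U$. Then
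\[
\E_\tau\Psi=\sum_{S,A}P_\tau(S,A)\big(\Delta(A,U)+\psi_\tau(U)\big).
\]
By Lemma~\ref{lem:derivative} on the vertex set $U$, the derivative of $\psi_\tau(U)$ is minus the expectation of $\sum_{\{B,C\}}\Delta(B,C)^2$. In the product rule, this accounts exactly for the last term of \eqref{eq:squares}. Writing $P'_\tau$ for $dP_\tau/d\tau$, we are left with
\[
\E_\tau\sum_C\Delta(A,C)^2=-\sum_{S,A}P'_\tau(S,A)\big(\Delta(A,U)+\psi_\tau(U)\big)\le K\,\|P'_\tau\|_1 ,
\]
because $|\Psi|\le\|\Delta\|_1\le K$.

Lemma~\ref{lem:derivative} also gives $\|P''_\tau\|_1\le4K^2$. Let $h=\sqrt\xi/K\le1/2$, so that one of $\tau\pm h$ lies in $[0,1]$. Taylor's formula gives $\|P'_\tau\|_1\le\xi/h+2K^2h=3K\sqrt\xi$. There are at most $n$ clusters, so the Cauchy--Schwarz inequality yields $\E_\tau Y\le(3nK^2\sqrt\xi)^{1/2}\le2nK\beta^3$.
\end{proof}

Lemma~\ref{lem:cancel} controls only sums over the whole active set. To isolate one cluster, we compare the active set before and after that cluster joins it.

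\begin{lemma}\label{lem:twostep}
For every $\tau\in[0,1]$, we have $\E_\tau Z_\tau\le2K\,\E_\tau Y$.
\end{lemma}
\begin{proof}
Write $w=w^\tau$. If $e$ joins $A$ to an inactive cluster $C$, then the active set of $X+e$ is $A\cup C$. Therefore
\[
Y(S,X+e)+Y(S,X)\ge\sum_{B\ne C}\big(|\Delta(A\cup C,B)|+|\Delta(A,B)|\big)\ge\sum_{B\ne C}|\Delta(B,C)| ,
\]
with $B$ ranging over inactive clusters. Multiplying by $w_e$ and summing gives
\[
Z_\tau\le\sum_ew_e\big(Y(S,X+e)+Y(S,X)\big).
\]
Next, $\E_\tau Y(S,X+e)=\E_\tau[Y\mid e\in X]\le\E_\tau Y/(1-e^{-w_e})$. The claim follows from $w_e/(1-e^{-w_e})\le1+w_e$ and $\sum_e(1+w_e)\le K$.
\end{proof}

The last step uses separation. Roughly, the clusters that matter to a given cluster $C$ must all be reached by the same seeds, for otherwise a sample would activate one and miss another, and $Z_\tau$ would be large. Only their total effect on $C$ then counts, and this total appears in $Y$.

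\begin{lemma}\label{lem:motion}
Let $v\in R$, $|\phi|\le\pi$ and $\tau\in[\beta,1-\beta]$. Then
\[
\Big|\frac d{d\tau}\E_\tau\phi(\Gamma_v)\Big|\le4n\beta+\frac{2\,\E_\tau Y}{\gamma}+\frac{4\,\E_\tau Z_\tau}{\gamma\beta^2}.
\]
\end{lemma}
\begin{proof}
Fix $X$, and let $y=\E_SY(S,X)$ and $z=\E_SZ_\tau(S,X)$. For a cluster $B$, let $\Gamma(B)=\{u\in L:N(u)\cap B\ne\emptyset\}$. Thus $B$ is active exactly when $S$ meets $\Gamma(B)$. Let $C$ be the cluster of $v$, and let $I=\Gamma(C)=\Gamma_v$. For each other cluster $B$, put
\[
a_B=\Delta(B,C),\qquad I_B=I\cup\Gamma(B).
\]
By Lemma~\ref{lem:derivative}, the derivative in question is the expectation over $X$ of
\[
Q=\sum_{B\ne C}a_B\big(\phi(I_B)-\phi(I)\big).
\]
It suffices to show that $|Q|\le4n\beta+2y/\gamma+4z/(\gamma\beta^2)$.

Call $B$ \emph{heavy} if $|a_B|\ge\beta$ and $I_B\ne I$. The other clusters contribute at most $2n\beta$ to $|Q|$, so we may assume that some cluster is heavy. Let
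\[
J=\bigcup_{B\text{ heavy}}I_B\supsetneq I,\qquad a=\sum_{B\text{ heavy}}a_B .
\]
Since $\tau\in[\beta,1-\beta]$, we have $w^\tau_e\ge\beta\max\{w^0_e,w^1_e\}\ge\beta|\Delta_e|$ for every $e$. So $w^\tau(B,C)\ge\beta^2$ for every heavy $B$.

Let $\mathcal E$ be the event that $S$ meets $J$ and avoids $I$. On $\mathcal E$, the cluster $C$ is inactive and some heavy cluster is active, so $w^\tau(A,C)\ge\beta^2$. Keeping only the term of $C$ in $Z_\tau$, we obtain
\begin{equation}\label{eq:inactive}
\sum_{B\ne C}|a_B|\Pr[\mathcal E,\ S\cap I_B=\emptyset]\le z/\beta^2 .
\end{equation}

We draw two conclusions. First, suppose that $B$ is heavy and $I_B\ne J$. Separation, applied to an element of $J\setminus I_B$, gives $\Pr[\mathcal E,\ S\cap I_B=\emptyset]\ge\gamma\pi(I_B)$. Also $|\phi(J)|\le\pi(J)\le\pi(I_B)$. By \eqref{eq:inactive},
\begin{equation}\label{eq:same}
\sum_{B\text{ heavy}}|a_B|\,|\phi(I_B)-\phi(J)|\le\frac{2z}{\gamma\beta^2}.
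\end{equation}

Second, on $\mathcal E$ we have $\Delta(A,C)=\sum_{B\text{ active}}a_B$. Every active $B$ then has $I_B\ne I$, so it is heavy or has $|a_B|<\beta$. Hence, on $\mathcal E$,
\[
|a|\le|\Delta(A,C)|+n\beta+\sum_{B\text{ heavy}}|a_B|\,\one[S\cap I_B=\emptyset].
\]
Integrating over $\mathcal E$ and using \eqref{eq:inactive} gives $(|a|-n\beta)\Pr[\mathcal E]\le y+z/\beta^2$. Separation, applied to an element of $J\setminus I$, gives $\Pr[\mathcal E]\ge\gamma\pi(I)$. Therefore
\begin{equation}\label{eq:total}
|a|\,\pi(I)\le n\beta+\frac y\gamma+\frac z{\gamma\beta^2}.
\end{equation}

The contribution of the heavy clusters to $Q$ is
\[
a\big(\phi(J)-\phi(I)\big)+\sum_{B\text{ heavy}}a_B\big(\phi(I_B)-\phi(J)\big).
\]
The first term is at most $2|a|\pi(I)$ in absolute value. Adding twice \eqref{eq:total}, the bound \eqref{eq:same} and $2n\beta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
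Fix $v$ and $\phi$ as in \eqref{eq:dual}. For $\tau\in[\beta,1-\beta]$, Lemmas~\ref{lem:cancel}--\ref{lem:motion} give
\[
\Big|\frac d{d\tau}\E_\tau\phi(\Gamma_v)\Big|\le4n\beta+\frac{10K}{\gamma\beta^2}\,\E_\tau Y\le4n\beta+\frac{20nK^2\beta}{\gamma}.
\]
On the two remaining intervals, of total length $2\beta$, Lemma~\ref{lem:derivative} bounds the derivative by $2K$. Integrating over $[0,1]$ gives at most $4K\beta+4n\beta+20nK^2\beta/\gamma\le28nK^2\beta/\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:network}}

In an influence instance, $\Gamma_v$ is the cluster of $v$. Let $c_v=\mu_v(\{v\})=\prod_{u\ne v}(1-p_{uv})$ and $b_{uv}=\mu_v(\{u,v\})$. The cluster of $v$ is $\{u,v\}$ exactly when $uv$ is present and all other pairs touching $u$ or $v$ are absent. Hence
\[
\frac{p_{uv}}{(1-p_{uv})^2}=\frac{b_{uv}}{c_uc_v}.
\]
The same identity holds for the learned instance. Let $\eta=\epsilon\lambda^3/24$, and apply Theorem~\ref{thm:learn}(b) with accuracy $\lambda\eta$. Since $\pi\ge\lambda$ on sets of size at most two, each $c_v$ and $b_{uv}$ is within $\eta\le\lambda/2$ of its value in $\hat G$. The partial derivatives of $b/(cc')$ are at most $8/\lambda^3$ in absolute value on $[0,1]\times[\lambda/2,1]^2$. So the right side differs by at most $\epsilon$ between the two instances. The map $p\mapsto p/(1-p)^2$ has derivative at least $1$ on $[0,1)$, and thus $|\hat p_{uv}-p_{uv}|\le\epsilon$. \qed

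\section{Hardness Results for OPSS}

Each construction below is a random instance whose samples have the same law for every outcome of the randomness. The output of an algorithm is then independent of the instance. It therefore suffices to bound the expected value of an arbitrary fixed set $T$ with $|T|\le k$. If this is at most $\rho$ times a lower bound on every optimum, an OPSS guarantee with ratio $\alpha$ forces $(1-\delta)\alpha\le\rho$.

A \emph{transversal distribution} partitions $L$ into at most $k$ parts and picks one element uniformly and independently from each. It is feasible, and its marginals are at least $1/n$. It is negatively correlated, since in each part $1-a-b\le(1-a)(1-b)$, where $a$ and $b$ are the fractions of the part lying in two disjoint sets.

\subsection{The $1/2$ Hardness under Assumption~\ref{as:main}}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The nodes consist of a set $Q$ of size $k-1$, a set of $(k-1)k^4$ \emph{leaves}, and $k-1$ disjoint cliques of size $k^2$ whose edges have probability $1$. A uniformly random \emph{hub} in $Q$ is joined to each leaf with probability $k^{-2}$. All other probabilities are zero. A sample contains all of $Q$ and one uniformly random other node, which is a transversal distribution. The hub is always a seed, so the law of the samples does not depend on which node it is.

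The hub together with one node of each clique has value at least $2(k-1)k^2$. Now let a fixed set $T$ contain $x$ nodes of $Q$, $y$ leaves and $z$ clique nodes. The hub is active with probability at most $x/(k-1)+y/k^2$, independently of which unseeded leaves are joined to it. So the expected value of $T$ is at most
\[
k+1+zk^2+\Big(\frac x{k-1}+\frac y{k^2}\Big)(k-1)k^2\le k^3+k+1 .
\]
The ratio is at most $1/2+O(1/k)$.
\end{proof}

\subsection{Symmetry and Separation Cannot Be Dropped}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(a) Take disjoint sets $L_1,\dots,L_{k-1}$ of size $k$ and a further set $R$ of size $k^2$. Choose $i\in[k-1]$ uniformly. Each node of $L_i$ has a directed edge of probability $1/k$ to each node of $R$, and there are no other edges. For probabilistic coverage, use the transversal distribution on $L_1,\dots,L_{k-1}$. For influence maximization, where every node may be a seed, add $R$ as a $k$th part.

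Every sample contains exactly one node of $L_i$. So each unseeded node of $R$ is activated in the first step independently with probability $1/k$, whatever $i$ is. The set $L_i$ has value at least $(1-1/e)k^2$. A fixed set $T$ has expected value at most
\[
k+\frac{k^2}{k-1}\sum_j\frac{|T\cap L_j|}{k}\le3k .
\]
The ratio is at most $5/k$.

(b) Partition $k^3$ nodes into $k^2$ blocks of size $k$, and let a sample be a uniformly random block. Choose $k$ blocks uniformly and make each a clique with probabilities $1$. All other probabilities are zero. Every sample has $A(S)=S$, and $\OPT=k^2$. A fixed node lies in a clique with probability $1/k$, so its expected cluster size is at most $2$. A fixed set $T$ therefore has expected value at most $2k$.
\end{proof}

\section{Future Work}

Our algorithms do not cover directed networks with independent seeds and no timestamps, and Theorem~\ref{thm:necessary} does not rule this case out. Both the matroid in Lemma~\ref{lem:concave} and the squares in \eqref{eq:squares} come from undirected connectivity, so another argument would be needed. The linear threshold model raises the same question. It would also be valuable to lower the degree of the polynomials in Theorem~\ref{thm:learn} and to find the true sample complexity.

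\end{document}
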